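\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,mathtools}
\usepackage[shortlabels]{enumitem}
\setlist[enumerate]{label=\textup{(\roman*)},itemsep=2pt}
\usepackage[colorlinks=true]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{fact}[theorem]{Fact}
\newtheorem{example}[theorem]{Example}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\RR}{\mathbb R}
\newcommand{\scal}[2]{\langle #1,#2\rangle}
\newcommand{\norm}[1]{\lVert #1\rVert}
\newcommand{\menge}[2]{\big\{#1~\big|~#2\big\}}
\newcommand{\Pj}[1]{\operatorname{P}_{#1}}
\newcommand{\Rf}[1]{\operatorname{R}_{#1}}
\newcommand{\zb}{\overline z}
\newcommand{\yb}{\overline y}
\DeclareMathOperator{\Id}{Id}
\DeclareMathOperator{\dom}{dom}
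\DeclareMathOperator{\ran}{ran}
\DeclareMathOperator{\zer}{zer}
\DeclareMathOperator{\Fix}{Fix}
\DeclareMathOperator{\ri}{ri}
\DeclareMathOperator{\argmin}{argmin}
\allowdisplaybreaks

\title{\textsf{On the logarithmic worst-case rate of Douglas--Rachford
shadows for inconsistent semialgebraic convex problems with a normal solution}}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Bauschke and Moursi proved that the shadow sequence of the Douglas--Rachford
algorithm converges even when the two convex functions have disjoint domains,
provided that the subdifferential sum of the minimally shifted problem has a
zero. For consistent semialgebraic problems in finite dimension, the rate of
convergence is known to be polynomial.

We show that inconsistency can make the convergence exponentially slower.
For every integer $m\geq2$, a power cone and a line in $\RR^4$ produce shadows
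whose distance to their limit is of exact order $(\ln n)^{-1/(m-1)}$. A
second-order cone feasibility problem in $\RR^6$ has exact order $1/\ln n$.
Conversely, under the hypothesis above, every finite-dimensional semialgebraic
problem has a rate $O((\ln n)^{-\theta})$ for some $\theta>0$. The slow motion
is along the solution set: the distance to that set decays polynomially.
\end{abstract}

\section{Introduction}

\subsection{The problem and the results}

Our setting is the following:
\begin{equation}
\boxed{\text{$X$ is a finite-dimensional real Hilbert space, and
$f,g\in\Gamma_0(X)$.}}
\end{equation}
Here $\Gamma_0(X)$ is the class of proper lower semicontinuous convex functions.
We write $\Pj f$ for the proximal mapping of $f$, $\Rf f\coloneqq2\Pj f-\Id$
for its reflection, and $\Pj A$, $d_A$, $\iota_A$ for the projector, distance
function and indicator function of a closed convex set $A$. The
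\emph{Douglas--Rachford operator} and its \emph{minimal displacement vector}
are
\begin{equation}
\boxed{T\coloneqq\Id-\Pj f+\Pj g\Rf f
\quad\text{and}\quad
v\coloneqq\Pj{\overline{\ran}(\Id-T)}(0).}
\end{equation}
We work under the hypothesis
\begin{equation}\label{e:Z}
\boxed{Z\coloneqq\zer\big(\partial f+\partial g(\cdot-v)\big)\neq\varnothing.}
\end{equation}
The points of $Z$ are the \emph{normal solutions}, and the problem is
\emph{consistent} if $v=0$. A starting point $x\in X$ generates
\begin{equation}\label{e:seq}
x_n\coloneqq T^nx,\qquad p_n\coloneqq\Pj fx_n,\qquad
q_n\coloneqq v+\Pj g\Rf fx_n .
\end{equation}
Note that we have shifted the second shadow $q_n$ by $v$. The main theorem of
Bauschke and Moursi \cite{BM21} provides $\zb\in Z$ such that
\begin{equation}\label{e:BM}
p_n\to\zb,\qquad q_n\to\zb,\qquad f(p_n)\to f(\zb),\qquad
g(q_n-v)\to g(\zb-v).
\end{equation}

These conclusions look the same whether or not $v=0$, and we ask whether they
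also hold with comparable speed. The natural test class is that of
\emph{semialgebraic} functions. It covers linear, second-order cone and
semidefinite programming, and for $v=0$ it guarantees
$\norm{p_n-\zb}=O(n^{-\gamma})$ for some $\gamma>0$ (see \cite{BLT}). We prove
that for $v\neq0$ the correct general statement has $\ln n$ in place of $n$.
\begin{itemize}
\item \textbf{(lower bound)} Let $m\geq2$ be an integer. Consider the indicator
functions of
\begin{equation}\label{e:Um}
U_m\coloneqq\menge{\xi\in\RR_+^3\times\RR}{\xi_4^{2m}\leq\xi_1\xi_2\xi_3^{2m-2}}
\quad\text{and}\quad V\coloneqq\RR\times\{(-1,0,0)\}.
\end{equation}
If $x$ lies outside $U_m$, its polar cone and the hyperplane $\xi_4=0$, then
\[
\norm{p_n-\zb}\sim c\,(\ln n)^{-1/(m-1)}\quad\text{for some }c>0.
\]
Alternating projections solve the same problem in one step.
\item \textbf{(conic programs)} The exact order $1/\ln n$ occurs, on an open set
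of starting points, for a product of two three-dimensional Lorentz cones and an
affine plane.
\item \textbf{(upper bound)} If $f$ and $g$ are semialgebraic and \eqref{e:Z}
holds, then all four limits in \eqref{e:BM} are reached at a rate
$O((\ln n)^{-\theta})$ for some $\theta>0$.
\item \textbf{(limits of the phenomenon)} For semialgebraic functions satisfying
\eqref{e:Z}, logarithmic rates occur in $\RR^3$ but not in $\RR^2$. Without
semialgebraicity, $p_n\to\zb$ can be arbitrarily slow in $\RR^3$ while
$d_Z(p_n)=O(1/n)$.
\end{itemize}
The lower bounds concern the convergence of the sequence, not the quality of
its terms. In the semialgebraic case, $d_Z(p_n)$ and the error in the
\emph{sum} $f(p_n)+g(q_n-v)$ always decay polynomially. The shadows come close
to $Z$ quickly and may then slide along $Z$ for an exponentially long time.

The reason is that $x_n$ escapes to infinity at constant speed. At distance
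$n$ from a curved set, a bounded sideways displacement changes the projection
by about $1/n$. In our examples $T$ therefore acts as a proximal point method
with step sizes of order $1/n$, and $n$ iterations amount to a total time of
order $\ln n$.

\subsection{Brief history of convergence and rates}

The inconsistent case was first analyzed, for two sets, by Bauschke, Combettes
and Luke \cite{BCL}. Bauschke and Moursi then proved shadow convergence for two
affine subspaces \cite{BM16}, for two convex sets \cite{BM17}, for a function
and a subspace \cite{BM20}, and for two functions \cite{BM21}. In the
finite-dimensional affine case the rate is linear and is not affected by the
gap between the sets \cite{BM16}. The sequence $(T^nx+nv)$, which is our main
tool, was studied in \cite{BDM}. The use of the algorithm on infeasible
programs was developed in \cite{BGSB,LRY,RLY}.

For consistent problems, Davis and Yin \cite{DY} obtained sharp rates for
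residuals and values, and showed that the iterates can be arbitrarily slow in
infinite dimension. Borwein, Li and Tam \cite{BLT} derived polynomial rates for
the iterates from H\"older regularity, which {\L}ojasiewicz's inequality
supplies for semialgebraic data. Logarithmic rates for projection methods are
known to arise from infinitely flat sets, which are not semialgebraic; see,
e.g., \cite[Example~5.5]{BT}.

For inconsistent problems, rates are available for approximations of $v$
\cite{ADLL,PR} and, in the augmented Lagrangian method, for constraint
violations and objective values \cite{ACT}. Quantities of this kind do not
detect motion along $Z$. As far as we know, neither the logarithmic lower
bounds nor the logarithmic upper bound have appeared before.

We borrow three ideas. Lemma~\ref{l:basic} develops the prox lemma of
\cite{BM21}. Combining {\L}ojasiewicz's inequality with Fej\'er monotonicity
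follows \cite{BLT}; the new difficulty is that $T$ has no fixed point, so that
a substitute for $\Fix T$ has to be constructed. Reducing the iteration for a
line and an epigraph to a scalar recursion is in the spirit of the planar case
study \cite{BDNP}.

\subsection{Outline of the paper}

Section~\ref{s:aux} contains known facts and a normalization.
Section~\ref{s:fast} treats the quantities that decay polynomially. In
Section~\ref{s:S} we construct the substitute for $\Fix T$, and in
Section~\ref{s:upper} we deduce the upper bound. The examples and the main
result (Theorem~\ref{t:main}) are in Section~\ref{s:slow}. Standard convex
analysis is used as in \cite{BC}, and $a_n\sim b_n$ means $a_n/b_n\to1$.

\section{Background and a normalization}\label{s:aux}

\begin{fact}\label{f:BM}
\textup{(See \cite[Remark~2.3, Propositions~3.3 and~6.2, Theorem~6.9]{BM21}.)}
\begin{enumerate}
\item If $0\in\dom f^*+\dom g^*$, then $v=\Pj{\overline{\dom f-\dom g}}(0)$.
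\item If \eqref{e:Z} holds, then $0\in\dom f^*+\dom g^*$, $v\in\ran(\Id-T)$ and
$Z=\argmin(f+g(\cdot-v))$. Moreover, for every $x\in X$ there is $\zb\in Z$
satisfying \eqref{e:BM}.
\end{enumerate}
\end{fact}

A set is \emph{semialgebraic} if it is a finite union of solution sets of finite
systems of polynomial equations and inequalities. A mapping is semialgebraic if
its graph is, and a function in $\Gamma_0(X)$ is semialgebraic if its epigraph
is.

\begin{fact}\label{f:sa}
\textup{(See \cite[Chapter~2]{BCR}.)}
\begin{enumerate}
\item A set defined from semialgebraic sets by a first-order formula is
semialgebraic.
\item A bounded semialgebraic function
$\omega\colon\left[1,+\infty\right[\to\RR$ has a limit $\omega_\infty$ at
$+\infty$, and $|\omega(t)-\omega_\infty|\leq Ct^{-\gamma}$ for some
$C,\gamma>0$.
\item \textup{({\L}ojasiewicz)} If $\varphi_1,\varphi_2$ are nonnegative
continuous semialgebraic functions with the same zeros on a compact
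semialgebraic set, then $\varphi_1\leq C\varphi_2^\gamma$ on this set for some
$C,\gamma>0$.
\end{enumerate}
\end{fact}

By (i), $T$ is semialgebraic whenever $f$ and $g$ are. We shall use (i) without
comment.

By \eqref{e:Z} and Fact~\ref{f:BM}, $Z$ is nonempty and convex. Pick
$z_\circ\in\ri Z$ and
$z^*\in\partial f(z_\circ)\cap(-\partial g(z_\circ-v))$, and set
\begin{equation}\label{e:tilt}
\begin{aligned}
\tilde f&\coloneqq f(z_\circ+\cdot)-f(z_\circ)-\scal{z^*}{\cdot},\\
\tilde g&\coloneqq g(z_\circ+\cdot)-g(z_\circ-v)+\scal{z^*}{\cdot+v}.
\end{aligned}
\end{equation}
Then $\Pj{\tilde f}=\Pj f(\cdot+z_\circ+z^*)-z_\circ$ and
$\Pj{\tilde g}\Rf{\tilde f}=\Pj g\Rf f(\cdot+z_\circ+z^*)-z_\circ$. Passing to
$(\tilde f,\tilde g)$ thus leaves $v$ unchanged, translates $x_n$ by
$-z_\circ-z^*$, and translates $p_n$, $q_n$ and $Z$ by $-z_\circ$. In
Sections~\ref{s:fast} and~\ref{s:S} we may and do assume, with
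$h\coloneqq g(\cdot-v)$, that
\begin{equation}\label{e:norm}
\boxed{f,g\text{ are semialgebraic},\quad f\geq0=f(0),\quad h\geq0=h(0),\quad
0\in\ri Z.}
\end{equation}
Then $Z=\{f=h=0\}$. We set $L\coloneqq\operatorname{span}Z$ and fix $\rho>0$
such that $Z$ contains every $z\in L$ with $\norm z\leq\rho$. We also set
\begin{equation}
E\coloneqq\Id-T-v.
\end{equation}
Like $\Id-T$, the operator $E$ is firmly nonexpansive.

\begin{lemma}\label{l:E}
Under \eqref{e:Z} and \eqref{e:norm}, we have:
\begin{enumerate}
\item $\scal v\cdot\geq0$ on $\dom f$ and $\scal v\cdot\leq0$ on $\dom h$. In
particular, $v\perp L$.
\item $\scal v{Ey}\geq0$ for every $y\in X$.
\item $E(-tv)=0$ for every $t\geq0$.
\end{enumerate}
\end{lemma}

\begin{proof}
(i): By Fact~\ref{f:BM} and the projection theorem, $\scal v{a-b}\geq0$ for all
$a\in\dom f$ and $b\in\dom h$. Take $b=0$ or $a=0$.

(ii): $Ey=\Pj fy-(v+\Pj g\Rf fy)\in\dom f-\dom h$.

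(iii): By (i), $-tv\in\partial f(0)$ and
$(t+1)v\in\partial h(0)=\partial g(-v)$. Hence $\Pj f(-tv)=0$ and
$\Pj g(tv)=-v$.
\end{proof}

\section{Polynomial estimates}\label{s:fast}

Fix $M>0$, let $B$ be the closed ball of radius $M$ about $0$, and let
$x\in B$. The letters $C$ and $\gamma$ denote positive constants that depend
only on $f$, $g$ and $M$. They may change from line to line. In addition to
\eqref{e:seq}, we use
\begin{equation}\label{e:yeu}
y_n\coloneqq x_n+nv,\qquad
e_n\coloneqq Ex_n=p_n-q_n=y_n-y_{n+1},\qquad u_n\coloneqq y_n-p_n,
\end{equation}
and
\begin{equation}
\alpha_n\coloneqq\scal{p_n}{u_n},\qquad
\beta_n\coloneqq\scal{q_n}{e_n-u_n},\qquad
\delta_n\coloneqq\norm{y_n}^2-\norm{y_{n+1}}^2 .
\end{equation}

\begin{lemma}\label{l:basic}
For every $n\geq0$, we have:
\begin{enumerate}
\item $\alpha_n\geq0$, $\beta_n\geq0$, and
$f(p_n)+h(q_n)+n\scal v{e_n}\leq\alpha_n+\beta_n=\scal{e_n}{y_{n+1}}$.
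\item $\delta_n=2(\alpha_n+\beta_n)+\norm{e_n}^2$ and
$\sum_j\delta_j\leq M^2$. The vectors $y_n,e_n,p_n,q_n$ lie in $B$.
\item If $n\geq1$, then $\norm{e_n}\leq M/\sqrt n$ and
$\alpha_n+\beta_n\leq M^2/\sqrt n$.
\item If $z\in Z$, then $\scal{u_n}z\leq\alpha_n$ and
$\scal{e_n}z\leq\alpha_n+\beta_n$. Hence $\rho\norm{\Pj Lu_n}\leq\alpha_n$ and
$2\rho\norm{\Pj Le_n}\leq\delta_n$.
\item If $j\geq n$, then
$\scal{u_n}{e_j}+\scal{e_n}{q_j}\leq\frac12(\delta_n+\delta_j)$.
\end{enumerate}
\end{lemma}

\begin{proof}
Set $f_n\coloneqq f+n\scal v\cdot$ and $h_n\coloneqq h-(n+1)\scal v\cdot$. By
Lemma~\ref{l:E}(i), these functions are nonnegative, increase with $n$, and
vanish on $Z$. The definition of the proximal mappings gives
$u_n-nv\in\partial f(p_n)$ and $e_n-u_n+(n+1)v\in\partial h(q_n)$. In other
words, $u_n\in\partial f_n(p_n)$ and $e_n-u_n\in\partial h_n(q_n)$. Thus, for
all $a,b\in X$,
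\begin{equation}\label{e:sub}
f_n(p_n)+\scal{u_n}a\leq\alpha_n+f_n(a),\qquad
h_n(q_n)+\scal{e_n-u_n}b\leq\beta_n+h_n(b).
\end{equation}

(i): Taking $a=b=0$ yields $0\leq f_n(p_n)\leq\alpha_n$ and
$0\leq h_n(q_n)\leq\beta_n$. Add these and use $\scal v{q_n}\leq0$. Finally,
$\alpha_n+\beta_n=\scal{e_n}{u_n+q_n}$ and $u_n+q_n=y_{n+1}$.

(ii): Expand $\norm{y_{n+1}+e_n}^2$ and use (i). It follows that $\norm{y_n}$
decreases, that $\sum_j\delta_j\leq M^2$, and that $y_n,e_n\in B$. Since
$\alpha_n\geq0$, both $\norm{p_n}$ and $\norm{p_n-u_n}$ are at most
$\norm{p_n+u_n}\leq M$. Since $\beta_n\geq0$, we have
$\norm{q_n}\leq\norm{q_n+e_n-u_n}=\norm{p_n-u_n}$.

(iii): Because $T$ is nonexpansive, the numbers
$\norm{x_j-x_{j+1}}^2-\norm v^2=\norm{e_j}^2+2\scal v{e_j}$ decrease with $j$.
For $j\geq1$ they lie between $\norm{e_j}^2$ and $\delta_j$, by
Lemma~\ref{l:E}(ii) and by (i) and (ii). Hence
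$n\norm{e_n}^2\leq\delta_1+\dots+\delta_n\leq M^2$. The second bound follows
from (i).

(iv): Take $a=b=z$ in \eqref{e:sub}, and then maximize over $z\in L$ with
$\norm z\leq\rho$.

(v): Take $(a,b)=(p_j,q_j)$ in \eqref{e:sub}. Since
$f_n(p_j)\leq f_j(p_j)\leq\alpha_j$ and $h_n(q_j)\leq h_j(q_j)\leq\beta_j$, we
obtain $\scal{u_n}{p_j}\leq\alpha_n+\alpha_j$ and
$\scal{e_n-u_n}{q_j}\leq\beta_n+\beta_j$. Add these and use (ii).
\end{proof}

\begin{corollary}\label{c:dist}
For every $n\geq1$, we have $d_Z(p_n)+d_Z(q_n)\leq Cn^{-\gamma}$ and
$\norm{p_n-\Pj Ly_n}\leq Cn^{-\gamma}$.
\end{corollary}

\begin{proof}
For $t\geq1$, let $\omega(t)$ be the supremum of $d_Z(p)+d_Z(q)$ over all
$p,q\in B$ with
\[
\norm{p-q}+f(p)+h(q)\leq(M+M^2)/\sqrt t .
\]
The function $\omega$ is bounded and semialgebraic. It tends to $0$ because $B$
is compact and $f,h$ are lower semicontinuous. By Lemma~\ref{l:basic}(i)\&(iii),
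$d_Z(p_n)+d_Z(q_n)\leq\omega(n)$, so Fact~\ref{f:sa}(ii) gives the first bound.
The second follows from
$\norm{p_n-\Pj Ly_n}\leq d_L(p_n)+\norm{\Pj Lu_n}\leq d_Z(p_n)+\alpha_n/\rho$.
\end{proof}

For an integer $N\geq1$, define
\begin{equation}
\varepsilon_N\coloneqq\sum_{n=N}^{2N-1}\delta_n
\quad\text{and}\quad
\Delta_N\coloneqq\frac1N\sum_{n=N}^{2N-1}\norm{y_n-y_{2N}}.
\end{equation}
Adding up the step lengths gives only $\Delta_N\leq\sqrt{N\varepsilon_N}$.
Lemma~\ref{l:basic}(v) lets us remove the factor $N$.

\begin{proposition}[\textbf{little motion on a dyadic block}]\label{p:osc}
$\Delta_N^2\leq C(\varepsilon_N+N^{-\gamma})$.
\end{proposition}

\begin{proof}
Sum Lemma~\ref{l:basic}(v) over all pairs $N\leq n\leq j\leq2N-1$. The sums of
the vectors $e_j$ and $e_n$ telescope, and each $\delta_i$ occurs $N+1$ times.
Therefore
\begin{equation}\label{e:tri}
\sum_{n=N}^{2N-1}\Big(\scal{y_n-p_n}{y_n-y_{2N}}+\scal{q_n}{y_N-y_{n+1}}\Big)
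\leq N\varepsilon_N .
\end{equation}
If $N\leq i,j\leq2N$, then $\norm{\Pj L(y_i-y_j)}\leq\varepsilon_N/(2\rho)$ by
Lemma~\ref{l:basic}(iv). Splitting $p\in B$ along $L$ and $L^\perp$, we get
\[
|\scal p{y_i-y_j}|\leq M\varepsilon_N/(2\rho)+2Md_Z(p).
\]
Apply this to $p=p_n$ and $p=q_n$ in \eqref{e:tri}, and use
Corollary~\ref{c:dist}. This gives
\[
\sum_{n=N}^{2N-1}\scal{y_n}{y_n-y_{2N}}\leq CN(\varepsilon_N+N^{-\gamma}).
\]
Since $\norm{y_n}\geq\norm{y_{2N}}$, each summand is at least
$\frac12\norm{y_n-y_{2N}}^2$. The claim now follows from Cauchy--Schwarz.
\end{proof}

\section{$S_t$ and $S$}\label{s:S}

The iteration reads $y_{n+1}=y_n-E(y_n-nv)$. We model about $t$ steps, taken
near time $t$, by a single resolvent:
\begin{equation}
\boxed{S_t\coloneqq\big(\Id+tE(\cdot-tv)\big)^{-1}\qquad(t\geq1).}
\end{equation}
The operator $E$ is maximally monotone, so $S_t\colon X\to X$ is nonexpansive.
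By Lemma~\ref{l:E}(iii), $S_t0=0$, and hence $S_t(B)\subseteq B$.

\begin{proposition}\label{p:S}
The limit $Sy\coloneqq\lim_{t\to+\infty}S_ty$ exists for every $y\in X$. The set
$F\coloneqq\Fix S$ is closed, convex and contains $0$. For $y\in B$ and
$t\geq1$,
\begin{equation}\label{e:S}
\norm{S_ty-Sy}\leq Ct^{-\gamma}
\quad\text{and}\quad
d_F(y)\leq C\norm{y-Sy}^\gamma .
\end{equation}
\end{proposition}

\begin{proof}
The mapping $(t,y)\mapsto S_ty$ is semialgebraic and $\norm{S_ty}\leq\norm y$,
so the limit exists by Fact~\ref{f:sa}(ii). The mapping $S$ is semialgebraic,
nonexpansive and fixes $0$, which gives the properties of $F$. Pointwise
convergence of nonexpansive mappings is uniform on the compact set $B$. Now
apply Fact~\ref{f:sa}(ii) to $t\mapsto\max_{y\in B}\norm{S_ty-Sy}$, and
Fact~\ref{f:sa}(iii) to $d_F$ and $y\mapsto\norm{y-Sy}$.
\end{proof}

The next two results show that $F$ can play the role of $\Fix T$.

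\begin{proposition}[\textbf{approximate Fej\'er monotonicity}]\label{p:fejer}
If $c\in F\cap B$ and $n\geq N\geq1$, then
$\norm{y_n-c}^2\leq\norm{y_N-c}^2+CN^{-\gamma}$.
\end{proposition}

\begin{proof}
Set $c'\coloneqq S_Nc\in B$ and $e'\coloneqq(c-c')/N=E(c'-Nv)$. Since $E$ is
monotone and $E0=0$, we have $N\scal v{e'}\leq\scal{c'}{e'}\leq M\norm{e'}$.
Let $N\leq n\leq2N$. Firm nonexpansiveness of $E$ at $y_n-nv$ and $c'-Nv$,
together with Lemma~\ref{l:E}(ii), yields
\[
\scal{e_n-e'}{y_n-c'}\geq\norm{e_n-e'}^2+(n-N)\scal v{e_n-e'}
\geq\norm{e_n-e'}^2-M\norm{e'} .
\]
Because $\norm{e_n}\leq M$ and $\norm{y_n-c'}\leq2M$, it follows that
$\scal{e_n}{y_n-c'}\geq\norm{e_n}^2-5M\norm{e'}$. Hence
\[
\norm{y_{n+1}-c'}^2\leq\norm{y_n-c'}^2+10M\norm{e'}.
\]
Add at most $N$ of these inequalities. Replacing $c'$ by $c$ changes each
squared distance by at most $4M\norm{c-c'}$, so
\[
\norm{y_n-c}^2\leq\norm{y_N-c}^2+18M\norm{c-S_Nc}\qquad(N\leq n\leq2N).
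\]
Since $c=Sc$, the last term is at most $CN^{-\gamma}$ by \eqref{e:S}. Apply
this estimate with $N,2N,4N,\dots$ and sum the geometric series.
\end{proof}

\begin{proposition}[\textbf{approximate fixed points}]\label{p:fix}
For every $N\geq1$, we have
$\norm{y_{2N}-S_{2N}y_{2N}}^2\leq4\varepsilon_N+8M\Delta_N$.
\end{proposition}

\begin{proof}
Set $c'\coloneqq S_{2N}y_{2N}\in B$, $r\coloneqq\norm{y_{2N}-c'}\leq2M$, and
$e'\coloneqq(y_{2N}-c')/(2N)=E(c'-2Nv)$. Let $N\leq n<2N$. Monotonicity of $E$
gives $\scal{e_n-e'}{y_n-c'+(2N-n)v}\geq0$. Using Lemma~\ref{l:E}(ii), the
inequality $2N-n\leq n$, and Lemma~\ref{l:basic}(i)\&(ii), we obtain
\[
\frac{r^2-r\norm{y_n-y_{2N}}}{2N}\leq\scal{e'}{y_n-c'}
\leq\scal{e_n}{y_n-c'}+n\scal v{e_n}\leq\delta_n-\scal{e_n}{c'}.
\]
For $N\leq i<2N$, summation over $i\leq n<2N$ gives
\[
\frac{2N-i}{2N}\,r^2-M\Delta_N\leq\varepsilon_N+M\norm{y_i-y_{2N}}.
\]
Averaging over $i$ yields $r^2/4-M\Delta_N\leq\varepsilon_N+M\Delta_N$.
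\end{proof}

\section{A logarithmic rate}\label{s:upper}

The statements in this section do not assume the normalization \eqref{e:norm}.

\begin{theorem}[\textbf{upper bound}]\label{t:upper}
Suppose that $f$ and $g$ are semialgebraic and that \eqref{e:Z} holds. Let
$\Omega\subseteq X$ be bounded. Then there are $C,\gamma,\theta>0$ with the
following property. For every $x\in\Omega$ there are $\yb\in X$ and $\zb\in Z$
such that, for all $n\geq4$:
\begin{enumerate}
\item $\norm{T^nx+nv-\yb}+\norm{p_n-\zb}+\norm{q_n-\zb}\leq C(\ln n)^{-\theta}$.
\item $|f(p_n)-f(\zb)|+|g(q_n-v)-g(\zb-v)|\leq C(\ln n)^{-\theta}$.
\item $d_Z(p_n)\leq Cn^{-\gamma}$ and
$|f(p_n)+g(q_n-v)-f(\zb)-g(\zb-v)|\leq Cn^{-1/2}$.
\end{enumerate}
\end{theorem}

\begin{proof}
(i): We may assume \eqref{e:norm} and $\Omega\subseteq B$. Set
$J\coloneqq\lfloor\log_4n\rfloor\geq1$. The $J$ blocks $\left[N,2N\right[$ with
$N\in\{2^J,2^{J+1},\dots,2^{2J-1}\}$ are disjoint. By Lemma~\ref{l:basic}(ii),
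one of these $N$ satisfies
\[
\varepsilon_N\leq M^2/J\leq C/\ln n,\qquad N\geq\sqrt n/2,\qquad 2N\leq n.
\]
Proposition~\ref{p:osc} gives $\Delta_N\leq C(\ln n)^{-1/2}$. By
Proposition~\ref{p:fix} and the first inequality in \eqref{e:S},
\[
\norm{y_{2N}-Sy_{2N}}\leq C(\ln n)^{-1/4}.
\]
Set $c\coloneqq\Pj Fy_{2N}$, which lies in $B$ because $0\in F$. The second
inequality in \eqref{e:S} shows that $\norm{y_{2N}-c}\leq C(\ln n)^{-\theta}$,
where $\theta>0$ depends only on $f$, $g$ and $M$.
Proposition~\ref{p:fejer} extends this bound to $\norm{y_j-c}$ for every
$j\geq2N$. Consequently,
\[
\norm{y_j-y_n}\leq C(\ln n)^{-\theta}\qquad(j\geq n).
\]
Hence $(y_n)$ converges to some $\yb$ at the stated rate. By
Corollary~\ref{c:dist} and Lemma~\ref{l:basic}(iii), $(p_n)$ and $(q_n)$
converge at this rate to $\zb\coloneqq\Pj L\yb$, and $\zb\in Z$.

(ii)\&(iii): We return to the original functions. By \eqref{e:tilt} and
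Lemma~\ref{l:basic}(i)\&(iii), both
\[
f(p_n)-f(\zb)-\scal{z^*}{p_n-\zb}
\quad\text{and}\quad
g(q_n-v)-g(\zb-v)+\scal{z^*}{q_n-\zb}
\]
lie in $[0,M^2/\sqrt n]$. Now use (i), the bound
$\norm{p_n-q_n}\leq M/\sqrt n$, and Corollary~\ref{c:dist}.
\end{proof}

The next result tells us where to look for slow examples. Its first case is
the argument of \cite{BLT}.

\begin{proposition}[\textbf{polynomial cases}]\label{p:poly}
In the setting of Theorem~\ref{t:upper}, suppose that $v=0$, or $\dim Z=0$, or
$\dim Z\geq\dim X-1$. Then $\norm{p_n-\zb}=O(n^{-\gamma})$ for some $\gamma>0$.
In particular, this is so whenever $\dim X\leq2$.
\end{proposition}

\begin{proof}
Assume \eqref{e:norm}. If $v=0$, then Fej\'er monotonicity and
Fact~\ref{f:sa}(iii) give
$\norm{x_n-\yb}\leq2d_{\Fix T}(x_n)\leq C\norm{e_n}^\gamma$, and we conclude by
Lemma~\ref{l:basic}(iii). If $\dim Z=0$, use Corollary~\ref{c:dist}.

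In the remaining case, $v\neq0$ and $L=\{v\}^\perp$. By
Lemma~\ref{l:basic}(i)\&(iv), $\scal{e_j}{y_{j+1}-z}\geq0$ for all $j$ and all
$z\in Z$. Hence $\norm{\yb-z}\leq\norm{y_n-z}$. By
Lemma~\ref{l:basic}(i)\&(ii),
\[
0\leq\scal v{y_n-\yb}=\sum_{j\geq n}\scal v{e_j}\leq M^2/(2n).
\]
Decomposing along $L$ and $\RR v$, we get
$\norm{\zb-z}^2\leq\norm{\Pj Ly_n-z}^2+C/n$. Take $z=\Pj Zp_n$ and apply
Corollary~\ref{c:dist}.
\end{proof}

\section{Slow shadows!}\label{s:slow}

We begin with a family of problems on which $T$ can be computed. Let $Y$ be a
Euclidean space, let $\psi\in\Gamma_0(Y)$ satisfy $\psi\geq0=\psi(0)$, and set
$\phi\coloneqq\psi^2$. In $X=\RR\times\RR\times Y$, define
\begin{equation}\label{e:model}
\boxed{\begin{gathered}
W\coloneqq\menge{(-a,-s,k)}{a\geq0,\ s\geq0,\ \psi(k)\leq\sqrt{as}},\qquad
f\coloneqq\iota_W^*,\\
V\coloneqq\RR\times\{-1\}\times\{0\},\qquad g\coloneqq\iota_V .
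\end{gathered}}
\end{equation}
The set $W$ is closed and convex, and
$\RR_-^2\times\{0\}\subseteq W\subseteq\RR_-^2\times Y$. Hence $f\geq0$,
$\dom f\subseteq\RR_+^2\times Y$, and $f=0$ on $\RR_+^2\times\{0\}$. As
$0\in\dom f^*\cap\dom g^*$, Fact~\ref{f:BM}(i) applies, and we find
\begin{equation}
v=(0,1,0)\quad\text{and}\quad Z=\RR_+\times\{0\}\times\{0\}.
\end{equation}
In particular, \eqref{e:Z} holds. Write $x_n=(\zeta_n,-t_n,k_n)$. Moreau's
identity $\Pj f=\Id-\Pj W$ gives $T=\Pj W+\Pj V(\Id-2\Pj W)$. Thus there are
$a_n,s_n\geq0$ such that
\begin{equation}\label{e:step}
\begin{gathered}
\Pj Wx_n=(-a_n,-s_n,k_{n+1}),\qquad \zeta_{n+1}=\zeta_n+a_n,\qquad
t_{n+1}=s_n+1,\\
p_n=(\zeta_{n+1},\,s_n-t_n,\,k_n-k_{n+1}).
\end{gathered}
\end{equation}

\begin{lemma}[\textbf{the logarithmic clock}]\label{l:clock}
Suppose that $\zeta_0,t_0>0$ and that $\phi$ is finite and differentiable near
each $k_n$. Then $s_n>0$, and with $\lambda_n\coloneqq\zeta_{n+1}/s_n$ we have:
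\begin{enumerate}
\item $a_n=\phi(k_{n+1})/s_n$, \ $s_n-t_n=\lambda_na_n$, \ and \
$k_n=k_{n+1}+\lambda_n\nabla\phi(k_{n+1})$.
\item $\zeta_n^2+\norm{k_n}^2$ is nonincreasing, and $\zeta_n$ increases to
some $\zeta>0$.
\item $\lambda_n\sim\zeta/n$.
\item $\zb=(\zeta,0,0)$. If $(\nabla\phi(k_n))$ is bounded, then
$d_Z(p_n)=O(1/n)$ and $\norm{p_n-\zb}=\zeta-\zeta_{n+1}+O(1/n)$.
\end{enumerate}
\end{lemma}

\begin{proof}
(i): Decreasing the second coordinate of a point of $W$ keeps it in $W$. Hence
$s_n\geq t_n\geq t_0+n$. The triple $(a_n,s_n,k_{n+1})$ minimizes
$(\zeta_n+a)^2+(s-t_n)^2+\norm{k-k_n}^2$ subject to $s>0$ and
$a\geq\phi(k)/s$. Since $\zeta_n>0$, the last constraint is active. Substitute
$a=\phi(k)/s$ and differentiate with respect to $s$ and $k$.

(ii): The function $\phi$ is convex and $\phi(0)=0$. By (i),
\[
\norm{k_n}^2-\norm{k_{n+1}}^2
\geq2\lambda_n\scal{k_{n+1}}{\nabla\phi(k_{n+1})}
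\geq2\lambda_n\phi(k_{n+1})=2\zeta_{n+1}a_n\geq\zeta_{n+1}^2-\zeta_n^2 .
\]

(iii): By (ii), $\sum_na_n<+\infty$ and $\lambda_n\leq\zeta/t_0$. Thus
$\sum_n(s_n-t_n)<+\infty$, and $s_n=n+O(1)$.

(iv): Combine \eqref{e:step} with (i)--(iii) and $\zb\in Z$.
\end{proof}

\begin{example}[\textbf{exact logarithmic rates}]\label{ex:power}
Let $m\geq2$ be an integer, and consider one of the following problems.
\begin{enumerate}[label=\textup{(\alph*)}]
\item $X=\RR^3$, $g=\iota_{\RR\times\{(-1,0)\}}$, and
\[
f(\xi)=\begin{cases}
\big(|\xi_3|^m/\sqrt{\xi_1\xi_2}\big)^{1/(m-1)},&\text{if }\xi_1,\xi_2>0;\\
0,&\text{if }\xi_1,\xi_2\geq0\text{ and }\xi_3=0;\\
+\infty,&\text{otherwise.}
\end{cases}
\]
The starting point lies in
$\RR_{++}\times\RR_{--}\times(\RR\smallsetminus\{0\})$.
\item $X=\RR^4$ and $(f,g)=(\iota_{U_m},\iota_V)$, with $U_m$ and $V$ as in
\eqref{e:Um}. The starting point lies outside
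$U_m\cup U_m^\ominus\cup(\RR^3\times\{0\})$.
\end{enumerate}
Then $f$ and $g$ are semialgebraic, \eqref{e:Z} holds, and $d_Z(p_n)=O(1/n)$.
Moreover, $\zeta\coloneqq\norm\zb>0$, and there is $w>0$, equal to $1$ in case
\textup{(a)}, such that
\begin{equation}\label{e:exact}
\norm{p_n-\zb}\sim\frac{w^2}{4m\zeta}
\Big(\big(1-\tfrac1m\big)^{2m-1}\zeta\ln n\Big)^{-1/(m-1)}.
\end{equation}
For $m=2$, this reads $\norm{p_n-\zb}\sim w^2/(\zeta^2\ln n)$.
\end{example}

\begin{proof}
Set $\kappa\coloneqq(m-1)^{2m-2}/(4m^{2m})$. We first show that
Lemma~\ref{l:clock} applies.

In case (a), take $Y=\RR$ and $\psi(b)=\sqrt\kappa\,|b|^m$. For
$\xi_1,\xi_2\geq0$,
\[
\iota_W^*(\xi)=\sup_{b\in\RR}\big(b\xi_3-2\sqrt{\kappa\xi_1\xi_2}\,|b|^m\big)
=f(\xi).
\]
We write $b_n\coloneqq k_n$ and $w_n\coloneqq1$.

In case (b), the arithmetic--geometric mean inequality with weights
$(\frac1{2m},\frac1{2m},1-\frac1m)$ shows that
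\[
U_m^\ominus=\menge{(-a,-s,-w,b)}{a,s,w\geq0,\ \kappa b^{2m}\leq asw^{2m-2}}.
\]
This is the set $W$ for $Y=\RR^2$ and the closed perspective function $\psi$
given by $\psi(-w,b)=\sqrt\kappa\,|b|^m/w^{m-1}$ for $w>0$. Hence
$\iota_W^*=\iota_{U_m}$. Let $x=\xi+\xi'$ be the Moreau decomposition of $x$,
with $\xi\in U_m$, $\xi'\in U_m^\ominus$ and $\xi\perp\xi'$. Both parts are
nonzero. If $\xi_4=0$, then $\xi_4'\neq0$, so $\xi_1',\xi_2',\xi_3'<0$, and
orthogonality forces $\xi=0$. Thus $\xi_4\neq0$, and symmetrically
$\xi_4'\neq0$. It follows that
\[
Tx=(\xi_1,\,\xi_2'-1,\,\xi_3',\,\xi_4')
\in\RR_{++}\times\RR_{--}\times\RR_{--}\times(\RR\smallsetminus\{0\}).
\]
A shift of the index does not affect our claims, so we may assume that $x$
itself lies in this set. Write $k_n=(-w_n,b_n)$. Decreasing the third
coordinate of a point of $W$ keeps it in $W$, so $w_{n+1}\geq w_n>0$ by
\eqref{e:step}. Hence $\phi$ is smooth near each $k_n$.

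In both cases, Lemma~\ref{l:clock}(ii) shows that $(b_n)$ is bounded and that
$w_n$ converges to some $w>0$. In particular, $(\nabla\phi(k_n))$ is bounded.
Lemma~\ref{l:clock}(i) gives
\[
b_n=(1+\eta_n)b_{n+1},\qquad
\eta_n\coloneqq2m\kappa\lambda_n\Big(\frac{b_{n+1}}{w_{n+1}}\Big)^{2m-2},\qquad
\eta_nb_{n+1}^2=2m\zeta_{n+1}a_n .
\]
Thus $b_n\neq0$ and $0<\eta_n\to0$. Since
$4m(m-1)\kappa=(1-\frac1m)^{2m-1}$, we obtain
\[
b_{n+1}^{2-2m}-b_n^{2-2m}\sim(2m-2)\eta_nb_{n+1}^{2-2m}
\sim\big(1-\tfrac1m\big)^{2m-1}w^{2-2m}\,\frac\zeta n .
\]
Summation yields
$b_n^2\sim w^2\big((1-\frac1m)^{2m-1}\zeta\ln n\big)^{-1/(m-1)}$, and in
particular $b_n\to0$. On the other hand,
$b_n^2-b_{n+1}^2\sim2\eta_nb_{n+1}^2\sim4m\zeta a_n$. Therefore
\[
\zeta-\zeta_n=\sum_{j\geq n}a_j\sim\frac{b_n^2}{4m\zeta}.
\]
Now apply Lemma~\ref{l:clock}(iv).
\end{proof}

\begin{remark}\label{r:power}
Consider Example~\ref{ex:power}(b).
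\begin{enumerate}
\item \emph{The gap causes the slowdown.} If $V$ is replaced by $V+v$, then the
problem becomes consistent, and the only change in \eqref{e:step} is
$t_{n+1}=s_n$. The step sizes $\lambda_n$ then have a positive limit, and the
same computation gives the exact order $n^{-1/(m-1)}$.
\item \emph{Alternating projections need one step.} Indeed,
$\Pj{U_m}\Pj V\xi=(\max\{\xi_1,0\},0,0,0)\in Z$ for every $\xi\in\RR^4$.
\item \emph{The individual values can be equally slow.} Set
$c\coloneqq(1,0,0,0)$ and take $f=\iota_{U_m}+\scal c\cdot$ and
$g=\iota_V-\scal c\cdot$. This changes neither $v$ nor $Z$, and the starting
point $x+c$ produces the same shadows as before. Now
$f(\zb)-f(p_n)=\zeta-\zeta_{n+1}$ and
$g(q_n-v)-g(\zb-v)=\zeta-\zeta_{n+1}-a_n$, where $a_n=O(1/n)$. Both quantities
are asymptotic to the right-hand side of \eqref{e:exact}.
\end{enumerate}
\end{remark}

Logarithmic convergence also occurs for the self-dual Lorentz cone
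\[
Q\coloneqq\menge{\xi\in\RR_+^2\times\RR}{\xi_3^2\leq2\xi_1\xi_2}.
\]
The following problem is not of the form \eqref{e:model} and needs its own
argument.

\begin{example}[\textbf{second-order cones}]\label{ex:soc}
Let $X=\RR^6$ and $(f,g)=(\iota_U,\iota_V)$, where
\[
U\coloneqq Q\times Q\quad\text{and}\quad
V\coloneqq\menge{\xi\in\RR^6}{\xi_2=-1,\ \xi_3+\xi_4=0,\ \xi_5=\xi_6=0}.
\]
Then \eqref{e:Z} holds. Suppose that $x=(\xi_1,\dots,\xi_6)$ satisfies
$\xi_1>0$, $\xi_2<0$, $\xi_5<0$ and $\xi_6\neq0$. Then
$\zeta\coloneqq\norm\zb>0$, and there is $w>0$ such that
\begin{equation}
\norm{p_n-\zb}\sim\frac{w^2}{8\zeta^2\ln n}.
\end{equation}
\end{example}

\begin{proof}
By Fact~\ref{f:BM}(i), $v=(0,1,0,0,0,0)$. The subspace $V_0\coloneqq V+v$ is
spanned by $(1,0,0,0,0,0)$ and $(0,0,1,-1,0,0)$, and
$Z=U\cap V_0=\RR_+\times\{0\}^5$.

\emph{Step 1: the recursion.} By Moreau's decomposition, $x_n=p_n-d_n$, where
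$d_n=(a_n,s_n,k_n,\ell_n,w_n,b_n)\in U$ is orthogonal to $p_n$ in each of the
two blocks. We have
\begin{equation}\label{e:socT}
x_{n+1}=\Pj{V_0}p_n-\Pj{V_0^\perp}d_n-v
\quad\text{and}\quad
e_n=\Pj{V_0^\perp}p_n-\Pj{V_0}d_n .
\end{equation}
By induction, the first coordinate $\zeta_n$ of $x_n$ is positive, while the
second and the fifth are negative. Hence $s_n,w_n>0$. A vector of $Q$ that is
orthogonal to a nonzero $(\ell,w,b)\in Q$ has the form $\nu(w,\ell,-b)$, where
$\nu\geq0$, and $\nu=0$ unless $b^2=2\ell w$. Therefore
\begin{equation}\label{e:socp}
p_n=(\lambda_ns_n,\ \lambda_na_n,\ -\lambda_nk_n,\
\nu_nw_n,\ \nu_n\ell_n,\ -\nu_nb_n)
\end{equation}
with $\lambda_n,\nu_n\geq0$. Set $\mu_n\coloneqq b_n^2/(2w_n)$ and
$\sigma_n\coloneqq k_n+\ell_n$. Then
\begin{equation}\label{e:compl}
\ell_n\geq\mu_n,\quad\text{with equality if }\nu_n>0.
\end{equation}
Since $\lambda_ns_n=\zeta_n+a_n=\zeta_{n+1}>0$, we also have
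$a_n=k_n^2/(2s_n)$. For $n\geq1$, comparing $x_n=p_n-d_n$ with \eqref{e:socT}
gives
\begin{equation}\label{e:socrec}
w_n-w_{n-1}=\nu_n\mu_n,\qquad b_{n-1}=(1+\nu_n)b_n,\qquad
\sigma_n-\sigma_{n-1}=\nu_nw_n-\lambda_nk_n .
\end{equation}
As $\xi_6=-(1+\nu_0)b_0\neq0$, we may assume by symmetry that all $b_n$ are
positive.

\emph{Step 2: first estimates.} By Theorem~\ref{t:upper}, the sequence
$(d_n-nv)$ converges, and so does $(\zeta_n)$. Hence $\zeta_n\uparrow\zeta$,
$w_n\uparrow w$ for some $w>0$, $s_n\sim n$, and $\lambda_n\sim\zeta/n$. The
limit of $(k_n)$ is $0$, because $\sum_nk_n^2/(2s_n)=\zeta-\zeta_0<+\infty$.
Taking the inner product of $e_n$ with $(0,0,1,\pm1,0,0)$ shows that
\[
|\nu_nw_n-\lambda_nk_n|\leq\sqrt2\norm{e_n}
\quad\text{and}\quad
|k_n-\ell_n|\leq\sqrt2\norm{e_n}.
\]
The normalization \eqref{e:tilt} does not change $e_n$, so
Lemma~\ref{l:basic}(ii)\&(iii) yields
\begin{equation}\label{e:socest}
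\sum_n\nu_n^2<+\infty,\qquad \nu_n=O(n^{-1/2}),\qquad
k_n-\ell_n=O(n^{-1/2}).
\end{equation}
In particular, $\ell_n\to0$ and $\sigma_n\to0$.

\emph{Step 3: the size of $\mu_n$.} Set
$G_n\coloneqq\sum_{j=1}^n\lambda_jk_j$, so that $G_n=o(\ln n)$. By
\eqref{e:socrec}, $w_j-w_{j-1}\leq C\nu_jb_j=C(b_{j-1}-b_j)$, where
$C\coloneqq b_0/(2w_0)$. Thus $w-w_j\leq Cb_j$ and
$\sum_{j\geq1}\nu_j(w-w_j)\leq Cb_0$. Again by \eqref{e:socrec},
\[
w\ln\frac{b_0}{b_n}-G_n=\sigma_n-\sigma_0+\sum_{j=1}^n\nu_j(w-w_j)
-w\sum_{j=1}^n\big(\nu_j-\ln(1+\nu_j)\big).
\]
The right-hand side converges. Hence there is $A>0$ such that
\begin{equation}\label{e:mu}
\mu_n\sim A\exp(-2G_n/w)=n^{o(1)}.
\end{equation}

\emph{Step 4: $k_n\sim\mu_n$.} By \eqref{e:compl}, \eqref{e:socest} and
\eqref{e:mu}, we have $k_n\sim\ell_n\sim\sigma_n/2$. So $k_n>0$ for large $n$,
and $\liminf\sigma_n/\mu_n\geq2$. If $\nu_n=0$, then $\mu_n=\mu_{n-1}$. Since
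$0<\mu_n\leq\ell_n\to0$, there are infinitely many $n$ with $\nu_n>0$. Along
these indices $\ell_n=\mu_n$, and so $\sigma_n/\mu_n\to2$. At every other large
index, $\sigma_n<\sigma_{n-1}$ by \eqref{e:socrec}, so the ratio
$\sigma_n/\mu_n$ decreases. Hence $\sigma_n/\mu_n\to2$, which proves the claim.

\emph{Step 5: conclusion.} By Step~4 and \eqref{e:mu},
\[
\exp(2G_n/w)-\exp(2G_{n-1}/w)\sim\frac{2\lambda_nk_n}{w}\exp(2G_n/w)
\sim\frac{2A\zeta}{wn}.
\]
Summing and using \eqref{e:mu} once more gives $k_n\sim w/(2\zeta\ln n)$.
Therefore
\[
\zeta-\zeta_{n+1}=\sum_{j>n}\frac{k_j^2}{2s_j}
\sim\frac{w^2}{8\zeta^2}\sum_{j>n}\frac1{j\ln^2j}
\sim\frac{w^2}{8\zeta^2\ln n}.
\]
The last five coordinates of $p_n$ are $O(n^{-1/2})$, by \eqref{e:socp} and
Step~2.
\end{proof}

\begin{remark}
The cone $Q$ is isometric to the cone of positive semidefinite $2\times2$
matrices, and projection onto the semidefinite cone preserves block-diagonal
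structure. So Example~\ref{ex:soc} also gives a $4\times4$ semidefinite
feasibility problem with shadow sequences of exact order $1/\ln n$.
\end{remark}

Our last example shows that a polynomial rate for $d_Z(p_n)$ cannot replace
semialgebraicity in Theorem~\ref{t:upper}.

\begin{example}[\textbf{no rate in general}]\label{ex:arb}
Let $(\epsilon_n)$ be a sequence of positive numbers with limit $0$. Then there
is a problem of the form \eqref{e:model} in $\RR^3$ for which the starting
point $(1,-1,1)$ gives $d_Z(p_n)=O(1/n)$ and $\norm{p_n-\zb}\geq\epsilon_n$ for
all large $n$.
\end{example}

\begin{proof}
Choose integers $1\leq N_1<N_2<\cdots$ such that $\epsilon_n\leq2^{-2i-7}$ for
$n\geq N_i$, and set
\[
\psi(k)\coloneqq\sum_{i\geq1}\frac{2^{-i-6}}{N_{i+1}}
\max\{|k|-2^{-i},0\}^2 .
\]
This function is even, convex and $C^1$, and $\phi'>0$ on $\RR_{++}$. By
Lemma~\ref{l:clock}, $\lambda_n\leq\zeta_{n+1}\leq2$, the sequence $(k_n)$ is
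positive and decreasing, and $d_Z(p_n)=O(1/n)$. Since
$\sum_n\lambda_n=+\infty$, we have $k_n\to0$.

Fix $i\geq1$ and set $r\coloneqq2^{-i-2}$. On $[0,8r]$, only the terms with
index at least $i$ contribute to $\psi$. On this interval $\psi\leq1$ and
$\psi'\leq r/(4N_{i+1})$. Therefore
\begin{equation}\label{e:small}
k_{n+1}\leq8r\quad\Rightarrow\quad
k_n-k_{n+1}=\lambda_n\phi'(k_{n+1})\leq r/N_{i+1}.
\end{equation}
As $k_0=1\geq8r$, induction gives $k_n\geq8r-nr/N_{i+1}$. In particular,
$k_{N_{i+1}}\geq7r$.

The sequence must still cross $[5r,7r]$, and by \eqref{e:small} the step that
leaves this interval has length at most $r$. Thus the steps $k_j-k_{j+1}$ with
$j\geq N_{i+1}$ and $k_{j+1}\in[5r,7r]$ have total length at least $r$. On
$[5r,7r]$, every nonzero maximum in the definition of $\psi$ is at least $r$.
Hence $\psi\geq r\psi'/2$ and $\phi\geq r\phi'/4$ there. For each of these
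steps,
\[
a_j=\frac{\phi(k_{j+1})}{\zeta_{j+1}\phi'(k_{j+1})}\,(k_j-k_{j+1})
\geq\frac r8\,(k_j-k_{j+1}).
\]
It follows that $\zeta-\zeta_{N_{i+1}}\geq r^2/8=2^{-2i-7}$. For
$N_i\leq n<N_{i+1}$, we conclude that
$\norm{p_n-\zb}\geq\zeta-\zeta_{n+1}\geq\epsilon_n$.
\end{proof}

The upper and lower bounds fit together as follows.

\begin{theorem}[\textbf{main result: the worst-case rate is logarithmic}]
\label{t:main}
Let $X$ be finite-dimensional, and let $\mathcal C$ be the class of pairs
$(f,g)$ of semialgebraic functions in $\Gamma_0(X)$ that satisfy \eqref{e:Z}.
\begin{enumerate}
\item For every $(f,g)\in\mathcal C$ and every $x\in X$, there is $\theta>0$
such that $\norm{\Pj fT^nx-\zb}=O((\ln n)^{-\theta})$.
\item If $\dim X\geq3$, then for every $\theta>0$ there are
$(f,g)\in\mathcal C$ and a nonempty open set of starting points $x$ such that
$(\ln n)^\theta\norm{\Pj fT^nx-\zb}\to+\infty$. If $\dim X\geq4$, then $f$ and
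$g$ can be chosen as the indicator functions of a cone and an affine subspace.
\item If $(f,g)\in\mathcal C$, and $v=0$ or $\dim X\leq2$, then for every
$x\in X$ there is $\gamma>0$ such that
$\norm{\Pj fT^nx-\zb}=O(n^{-\gamma})$.
\end{enumerate}
\end{theorem}

\begin{proof}
(i): Theorem~\ref{t:upper}.

(ii): Use Example~\ref{ex:power} with $1/(m-1)<\theta$. In higher dimensions,
let $f$ and $g$ be independent of the additional coordinates. These coordinates
of $x_n$ and $p_n$ are then constant.

(iii): Proposition~\ref{p:poly}.
\end{proof}

As in \cite{BM21}, there is a counterpart for the dual shadows. We write
$g^{*\vee}\coloneqq g^*\circ(-\Id)$.

\begin{corollary}[\textbf{dual shadows}]
Let $f,g\in\Gamma_0(X)$ be semialgebraic, suppose that
$\zer(\partial f^*+\partial g^{*\vee}(\cdot-v))\neq\varnothing$, and let
$x\in X$. Then $(\Pj{f^*}T^nx)$ converges at a rate $O((\ln n)^{-\theta})$ for
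some $\theta>0$. If $\dim X\geq3$, then no single $\theta>0$ is valid for all
such problems.
\end{corollary}

\begin{proof}
The map $(f,g)\mapsto(f^*,g^{*\vee})$ is an involution that preserves
semialgebraicity. It leaves $T$ unchanged by \cite[Lemma~3.6]{Eck}. Apply
Theorem~\ref{t:main}(i)\&(ii).
\end{proof}

\begin{thebibliography}{99}
\small

\bibitem{ACT} R.~Andrews, J.~Carpentier, and A.~Taylor, Augmented Lagrangian
methods for infeasible convex optimization problems and diverging
proximal-point algorithms, arXiv:2506.22428.

\bibitem{ADLL} D.~Applegate, M.~D\'iaz, H.~Lu, and M.~Lubin, Infeasibility
detection with primal-dual hybrid gradient for large-scale linear programming,
\emph{SIAM J.\ Optim.} 34 (2024).

\bibitem{BGSB} G.~Banjac, P.~Goulart, B.~Stellato, and S.~Boyd, Infeasibility
detection in the alternating direction method of multipliers for convex
optimization, \emph{J.\ Optim.\ Theory Appl.} 183 (2019).

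\bibitem{BC} H.H.~Bauschke and P.L.~Combettes, \emph{Convex Analysis and
Monotone Operator Theory in Hilbert Spaces}, second edition, Springer, 2017.

\bibitem{BCL} H.H.~Bauschke, P.L.~Combettes, and D.R.~Luke, Finding best
approximation pairs relative to two closed convex sets in Hilbert spaces,
\emph{J.\ Approx.\ Theory} 127 (2004), 178--192.

\bibitem{BDM} H.H.~Bauschke, M.N.~Dao, and W.M.~Moursi, On Fej\'er monotone
sequences and nonexpansive mappings, arXiv:1507.05585.

\bibitem{BDNP} H.H.~Bauschke, M.N.~Dao, D.~Noll, and H.M.~Phan, Proximal point
algorithm, Douglas--Rachford algorithm and alternating projections: a case
study, \emph{J.\ Convex Anal.} 23 (2016).

\bibitem{BM16} H.H.~Bauschke and W.M.~Moursi, The Douglas--Rachford algorithm
for two (not necessarily intersecting) affine subspaces,
\emph{SIAM J.\ Optim.} 26 (2016).

\bibitem{BM17} H.H.~Bauschke and W.M.~Moursi, On the Douglas--Rachford
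algorithm, \emph{Math.\ Program.} 164 (2017), 263--284.

\bibitem{BM20} H.H.~Bauschke and W.M.~Moursi, On the behaviour of the
Douglas--Rachford algorithm for minimizing a convex function subject to a
linear constraint, \emph{SIAM J.\ Optim.} 30 (2020), 2559--2576.

\bibitem{BM21} H.H.~Bauschke and W.M.~Moursi, On the Douglas--Rachford
algorithm for solving possibly inconsistent optimization problems,
arXiv:2106.11547. Numbering refers to the version of June 2021.

\bibitem{BT} H.H.~Bauschke and T.T.~Tung, The G\"unt\"urk--Thao theorem
revisited: polyhedral cones and limiting examples, arXiv:2601.07002.

\bibitem{BCR} J.~Bochnak, M.~Coste, and M.-F.~Roy, \emph{Real Algebraic
Geometry}, Springer, 1998.

\bibitem{BLT} J.M.~Borwein, G.~Li, and M.K.~Tam, Convergence rate analysis for
averaged fixed point iterations in common fixed point problems,
\emph{SIAM J.\ Optim.} 27 (2017); arXiv:1510.06823.

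\bibitem{DY} D.~Davis and W.~Yin, Convergence rate analysis of several
splitting schemes, in \emph{Splitting Methods in Communication, Imaging,
Science, and Engineering}, Springer, 2016.

\bibitem{Eck} J.~Eckstein, \emph{Splitting Methods for Monotone Operators with
Applications to Parallel Optimization}, Ph.D.\ thesis, MIT, 1989.

\bibitem{LRY} Y.~Liu, E.K.~Ryu, and W.~Yin, A new use of Douglas--Rachford
splitting for identifying infeasible, unbounded, and pathological conic
programs, \emph{Math.\ Program.} 177 (2019), 225--253.

\bibitem{PR} J.~Park and E.K.~Ryu, Accelerated infeasibility detection of
constrained optimization and fixed-point iterations, \emph{Proceedings of the
40th International Conference on Machine Learning}, 2023.

\bibitem{RLY} E.K.~Ryu, Y.~Liu, and W.~Yin, Douglas--Rachford splitting and
ADMM for pathological convex optimization, \emph{Comput.\ Optim.\ Appl.} 74
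(2019), 747--778.

\end{thebibliography}
\end{document}
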